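\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newcommand{\K}{\mathbb{K}}
\newcommand{\alg}[4]{\langle #1{\times}#2{\times}#3{:}#4\rangle}
\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\wt}{\operatorname{wt}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The leading constant of recursive matrix multiplication\\
can be bounded in terms of the exponent alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that for every $\varepsilon>0$ there are constants $C$ and $k_0$ with
the following property. Over any field, take any bilinear algorithm that
multiplies $n_0\times n_0$ matrices with $r\ge n_0^{2+\varepsilon}$ products.
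Then $k\ge k_0$ recursive levels of this algorithm can be executed with at most
$Cr^k$ operations, additions and scalings included. The best previous general
bound on this leading constant grows with the base case, as
$2^{O((\log n_0)^{0.67})}$. The proof constructs a rectangular alternative basis
for many copies of an arbitrary tall matrix. It shows that for every $\beta<1$
there is a $\kappa$ such that an $N\times N^{\beta}$ matrix and an
$N^{\beta}\times N^{\kappa}$ matrix can be multiplied with a number of operations
linear in the size of the result. All constants are very large.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper studies how the leading constant of a recursive matrix multiplication
algorithm depends on the size of its base case.

Suppose that $n_0\times n_0$ matrices are multiplied with $r$ products and $t$
linear operations. At order $n=n_0^k$, the usual recursion has leading term
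\begin{equation}\label{eq:plain}
 \Bigl(1+\frac{t}{r-n_0^2}\Bigr)\,n^{\log_{n_0}r}.
\end{equation}
In general $t$ can be of order $rn_0^2$, and the constant is then of order
$n_0^2$. A larger base case may thus lower the exponent while raising the
constant.

For particular algorithms, alternative bases~\cite{KS,BS} do much better
than~\eqref{eq:plain}. Strassen's algorithm reaches the constant~$5$ in this
way. For $4\times4$ matrices and $48$ products, Dumas, Pernet, Sedoglavic,
Stapleton and Tichavsk\'y~\cite{DPSST} lowered the constant from $347/32$ to
$59/8$, and then to $17/3$ by means of rectangular encodings. These results rest
on short linear relations found in the algorithm at hand.

For an arbitrary algorithm, the best bound we know of is that of Alman and
Yu~\cite{AY}, who obtained the constant $2^{O((\log n_0)^{0.67})}$. We show here
that, as long as the exponent stays away from~$2$, the constant need not grow
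with $n_0$ at all.

\subsection{Context: recursive algorithms and their linear maps}

We work over a field $\K$ and write $[x]=\{1,\dots,x\}$. Vectors are multiplied
entrywise by $\odot$, and $\wt$ counts their non-zero entries. In a straight-line
program, an addition, a subtraction, a scaling by a constant and a product each
count as one operation. Copies and permutations are free. A program is
\emph{linear} if it has no products. A program with two inputs is
\emph{bilinear} if it computes linear forms in each input, multiplies forms of
the first by forms of the second, and combines the products linearly. Fixing the
first input of a bilinear program leaves a linear program that is no longer.

We use the transposition principle in the following form (see
\cite[Chapter~13]{BCS}). If a matrix with $a$ rows has a linear program with $t$
operations, then its transpose has one with at most $2t+a$ operations. The
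factor~$2$ pays for signs.

As in~\cite{DPSST}, an $\alg{x}{y}{z}{r}$ algorithm multiplies an $x\times y$
matrix by a $y\times z$ matrix with $r$ bilinear products. In the square case it
is given by $r\times n_0^2$ matrices $\mat L$, $\mat R$ and
$\mat P^{\intercal}$. Up to the ordering of the entries, its \emph{$k$-level
recursion} is the formula
\begin{equation}\label{eq:lrp}
 AB=\mat P^{\otimes k}\bigl((\mat L^{\otimes k}A)\odot(\mat R^{\otimes k}B)\bigr).
\end{equation}
To \emph{execute} it is to give linear programs for these three Kronecker powers
and to perform the $r^k$ products. The products themselves are not changed.

An \emph{alternative basis} for a matrix $\mat X$ is a factorization
$\mat X=\mat X_{\rm alt}\mat X_{\rm cob}$. Following~\cite{DPSST}, we call the
two factors the \emph{residuum} and the \emph{encoder}, and their common
dimension the \emph{inner dimension}.

\subsection{Contributions: a constant that does not depend on the base case}

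Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there are constants $C$ and $k_0$ such that, over every
field, the following holds. For every $\alg{n_0}{n_0}{n_0}{r}$ algorithm with
$n_0\ge2$ and $r\ge n_0^{2+\varepsilon}$, and every $k\ge k_0$, the $k$-level
recursion can be executed with at most
\[
 C\,r^k=C\,n^{\log_{n_0}r}\qquad(n=n_0^k)
\]
operations.
\end{theorem}

There are no lower-order terms, and the threshold $k_0$ does not depend on $n_0$
either. Table~\ref{tab:comparison} compares the general bounds. The theorem
of~\cite{AY} is stated for every $r$ and every order $n>n_0$, whereas ours needs
$r\ge n_0^{2+\varepsilon}$ and $n=n_0^k$ with $k\ge k_0$.

\begin{table}[ht]\centering
\begin{tabular}{lll}
\toprule
Method & Base algorithms & Constant\\
\midrule
Usual recursion~\eqref{eq:plain} & all & $O(n_0^2)$\\
Alman and Yu~\cite{AY} & all & $2^{O((\log n_0)^{0.67})}$\\
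Theorem~\ref{thm:main}, for $k\ge k_0(\varepsilon)$
 & all with $r\ge n_0^{2+\varepsilon}$ & $C(\varepsilon)$\\
\bottomrule
\end{tabular}
\caption{Leading constants for an arbitrary $\alg{n_0}{n_0}{n_0}{r}$ algorithm.}
\label{tab:comparison}
\end{table}

Alman and Yu observed that the linear maps in~\eqref{eq:lrp} are sequences of
very rectangular matrix products. We follow this reduction, and prove that these
products take linear time.

\begin{theorem}\label{thm:rect}
For every $0<\beta<1$ there are a constant $C$ and an integer $\kappa\ge1$ such
that, over every field, the following holds. For all integers $N\ge2$,
$m\le N^{\beta}$ and $p\ge N^{\kappa}$, the product of an $N\times m$ matrix by
an $m\times p$ matrix has a bilinear program with at most $CNp$ operations.
\end{theorem}

Earlier results on thin products bound only the number of multiplications, or
lose an unbounded factor. Brockett and Dobkin~\cite{BD} obtained rank
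$(1+o(1))N^2$ when the small dimension is $N^{o(1)}$. Coppersmith~\cite{Cop}
obtained rank $O(N^2\log^2N)$ when it is $N^{0.172}$, and Lee~\cite{Lee} recently
removed the logarithms for every exponent below Coppersmith's. In characteristic
zero, Uzna\'nski~\cite{Uz} reached the dimension $N^{1/2}$ with $N^{2+o(1)}$
operations. For Theorem~\ref{thm:main} we must count every operation, and we need
$\beta=2/\log_{n_0}r$, which exceeds $2/3$ for every subcubic algorithm. In
exchange we can afford a long third dimension.

The classical passage from rank to total cost loses a factor $n^{o(1)}$. The two
theorems control this loss. Let $\omega$ be the exponent of matrix multiplication
over $\K$, and let $R(n)$ be the rank of $n\times n$ matrix multiplication
over~$\K$.

\begin{corollary}\label{cor:rank}\leavevmode
\begin{enumerate}
\item If $\omega>2$, then a single pair $(C,k_0)$ serves in
Theorem~\ref{thm:main} for all square algorithms over~$\K$.
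\item For every $\varepsilon>0$ there are $C$ and $\kappa$ with the following
property. Any $\alg{n_0}{n_0}{n_0}{r}$ algorithm with $n_0\ge2$ and
$r\ge n_0^{2+\varepsilon}$ can be run on $p\ge r^{\kappa}$ independent pairs of
matrices with at most $Cr$ operations per pair.
\item Let $\tau>2$. Then $R(n)=O(n^{\tau})$ if and only if $n\times n$ matrices
can be multiplied with $O(n^{\tau})$ operations. The same holds with
$n^{\tau}(\log n)^{O(1)}$ on both sides.
\end{enumerate}
\end{corollary}

A recent preprint~\cite{OAI} announces $\omega=9/4$, which would make the first
item unconditional. None of our proofs uses it. For an exponent well above
$\omega$, one could of course obtain a low operation count by switching to a
better algorithm. Theorem~\ref{thm:main} keeps the given products and, when
$\omega>2$, is uniform as the exponent approaches $\omega$. This is what the
third item needs at $\tau=\omega$.

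The proof combines three strategies.
\begin{itemize}
\item The Leibniz rule computes a small thin product with one multiplication per
entry, up to an error in a small subspace $J$. This is in the spirit of trilinear
aggregation~\cite{Pan}. In a tensor power the error may involve $J$ in a single
factor. We spend a few inner indices to cancel every error that involves $J$ in
only few factors (Section~\ref{sec:identity}).
\item Each remaining error term lies in $J$ in a constant fraction of the
factors, but these factors vary from term to term. We let each copy of the
problem handle one factor, and connect the copies by an erasure code
(Section~\ref{sec:slp}).
\item This yields an alternative basis with a residuum of linear cost and a
polynomially smaller inner dimension. The encoder is then small enough for an
almost linear algorithm (Section~\ref{sec:alt}).
\end{itemize}
Sorting the terms of a tensor power by their number of exceptional factors is
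familiar from matrix rigidity~\cite{AW}. Completing a partial computation by
linear mixing, or from several copies, appears in~\cite{Sch,DWZ}. The erasure
code is a standard one~\cite{GDP,Sp,ABNNR}.

\section{Tensor decompositions with one product per entry}\label{sec:identity}

\subsection{A base identity from the Leibniz rule}

Let $\ell\ge2$ and $\mu\ge1$ be integers. Put $g=\ell\mu$, $q=g^g$ and
$\Gamma=[\ell]\times[q]$. Let $V=\K^{\Gamma}=\K^{\ell}\otimes\K^{q}$ be the space
of $\ell\times q$ matrices.

\begin{lemma}\label{lem:leibniz}
Suppose that $|\K|>g$. There are a subspace $J\subseteq V$ with
$\dim J\le3\mu q$ and linear maps $a_c:\K^{\ell}\to V$ and $b_c:\K^q\to J$, for
$c\in[\mu]$, such that
\begin{equation}\label{eq:base}
 a_c(u)\odot b_c(x)-u\otimes x\in J,\qquad
 a_c(u)\odot b_{c'}(x)\in J\quad(c\ne c')
\end{equation}
for all $u$ and $x$. There is also an $\alg{\ell}{\mu}{q}{(\ell+3\mu)q}$
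algorithm.
\end{lemma}

\begin{proof}
Take $g$ variables $z_{ic}$, with $i\in[\ell]$ and $c\in[\mu]$. Let $\mathcal P$
be the space of polynomials of degree at most $g$ in each variable. Its dimension
is $(g+1)^g\le3q$. Choose $\Lambda\subset\Lambda'\subseteq\K$ of sizes $g$ and
$g+1$, and identify $[q]$ with the grid $\Lambda^g$. For $x\in\K^q$, let
$\tilde x$ be its interpolating polynomial, of degree less than $g$ in each
variable.

Define $D_c:\mathcal P\to V$ by letting the entry $(i,z)$ of $D_cf$ be the value
of the formal derivative $\partial f/\partial z_{ic}$ at the grid point $z$. Set
\[
 J=\sum_cD_c(\mathcal P),\qquad T_c(u)=-\sum_iu_iz_{ic},\qquad
 b_c(x)=D_c\tilde x .
\]
Let the entry $(i,z)$ of $a_c(u)$ be the value of $T_c(u)$ at $z$. The polynomial
$T_c(u)\tilde x$ lies in $\mathcal P$, and the Leibniz rule gives
\[
 a_c(u)\odot b_{c'}(x)=D_{c'}\bigl(T_c(u)\tilde x\bigr)+
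 \begin{cases}u\otimes x&\text{if }c=c',\\0&\text{otherwise.}\end{cases}
\]
This proves~\eqref{eq:base}.

Now let $M$ have columns $u_c$, let $X$ have rows $x_c$, and put
$T=\sum_cT_c(u_c)$. Summing over $c$ and $c'$ gives
\[
 MX=\Bigl(\sum_ca_c(u_c)\Bigr)\odot\Bigl(\sum_cb_c(x_c)\Bigr)
   -\sum_cD_c(T\tilde x_c).
\]
The first term takes $\ell q$ products. Each $T\tilde x_c$ is determined linearly
by its values on $(\Lambda')^g$, which take at most $3q$ products.
\end{proof}

\subsection{Cancelling the low-order errors in a tensor power}

We view $V^{\otimes\nu}$ as the space of $\ell^{\nu}\times q^{\nu}$ matrices. For
$S\subseteq[\nu]$, let $J_S\subseteq V^{\otimes\nu}$ be the tensor product with
factor $J$ at the positions in $S$ and factor $V$ elsewhere. Define the
\emph{error space}
\[
 W_{\nu,h}=\sum_{|S|=h}J_S .
\]
It contains $J_S$ whenever $|S|\ge h$. The plain tensor power of~\eqref{eq:base}
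is correct only modulo $W_{\nu,1}$. The next statement improves this to
$W_{\nu,h}$, still with one product per entry.

\begin{proposition}\label{prop:identity}
In the setting of Lemma~\ref{lem:leibniz}, let $1\le h\le\nu/3$ and
\begin{equation}\label{eq:room}
 m\le\frac{\mu^{\nu-3h}}{4^{\nu}\ell^{h}} .
\end{equation}
Then there are linear maps $a:\K^{\ell^{\nu}\times m}\to V^{\otimes\nu}$ and
$b:\K^{m\times q^{\nu}}\to J^{\otimes\nu}$ such that
\[
 a(M)\odot b(X)-MX\in W_{\nu,h}\qquad\text{for all $M$ and $X$.}
\]
\end{proposition}

\begin{proof}
Let $M_j\in(\K^{\ell})^{\otimes\nu}$ be column $j$ of $M$, and let
$X_j\in(\K^q)^{\otimes\nu}$ be row $j$ of $X$. For $Z\subseteq[\nu]$ and
$\iota\in[\ell]^Z$, let $M_j[\iota]$ be the slice of $M_j$ obtained by fixing the
indices in $Z$ to $\iota$.

\emph{Pieces.} A piece is a triple $\pi=(j,Z,\iota)$ with $j\in[m]$, $|Z|<h$ and
$\iota\in[\ell]^Z$. There are at most $m2^{\nu}\ell^h$ pieces. A Hamming ball of
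radius $3h-1$ in $[\mu]^{\nu}$ has at most $2^{\nu}\mu^{3h}$ elements.
By~\eqref{eq:room} we can therefore choose greedily a word
$c(\pi)\in[\mu]^{\nu}$ for each piece, so that the words of distinct pieces
differ in at least $3h$ positions.

Each piece will also receive a linear map
$F_{\pi}:(\K^q)^{\otimes Z}\to J^{\otimes Z}$, chosen below. Write $c=c(\pi)$,
let $\mathbf 1_Z\in V^{\otimes Z}$ be the all-one vector, and set
\[
 a_{\pi}=\mathbf 1_Z\otimes\Bigl(\bigotimes_{s\notin Z}a_{c_s}\Bigr)(M_j[\iota]),
 \qquad
 b_{\pi}=\Bigl(F_{\pi}\otimes\bigotimes_{s\notin Z}b_{c_s}\Bigr)(X_j).
\]
Here and below, tensor factors are placed at the positions that index them.
Define $a(M)=\sum_{\pi}a_{\pi}$ and $b(X)=\sum_{\pi}b_{\pi}$. Then
$b(X)\in J^{\otimes\nu}$. We expand $a(M)\odot b(X)$, using that $\odot$ acts
factor by factor on pure tensors.

\emph{Distinct pieces.} Let $\pi\ne\pi'$ have sets $Z$ and $Z'$. Their words
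differ in at least $3h-2(h-1)\ge h$ positions outside $Z\cup Z'$. At each of these
positions the second relation of~\eqref{eq:base} applies. Hence
$a_{\pi}\odot b_{\pi'}\in W_{\nu,h}$, whatever the maps $F_{\pi}$ are.

\emph{Equal pieces.} By the first relation of~\eqref{eq:base}, there are linear
maps $\Delta_{c,i}:\K^q\to J$, for $c\in[\mu]$ and $i\in[\ell]$, with
\begin{equation}\label{eq:delta}
 a_c(u)\odot b_c(x)=u\otimes x+\sum_{i}u_i\,\Delta_{c,i}(x).
\end{equation}
For $S\subseteq[\nu]$, $\sigma\in[\ell]^S$ and a linear map
$F:(\K^q)^{\otimes S}\to J^{\otimes S}$, put
\[
 Y(j,S,\sigma;F)=M_j[\sigma]\otimes(F\otimes\mathrm{id})(X_j)\in J_S .
\]
This expression is linear in $F$. Apply~\eqref{eq:delta} at every position
outside $Z$. Let $S\setminus Z$ be the set of positions at which the second
summand is chosen. This gives
\[
 a_{\pi}\odot b_{\pi}=\sum_{S\supseteq Z}\;
 \sum_{\substack{\sigma\in[\ell]^S\\ \sigma|_Z=\iota}}
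 Y\Bigl(j,S,\sigma;\;F_{\pi}\otimes
 \bigotimes_{s\in S\setminus Z}\Delta_{c(\pi)_s,\sigma_s}\Bigr).
\]
Indeed, the formula is immediate when $M_j[\iota]$ and $X_j$ are pure tensors,
and both sides are bilinear in these two arguments. Summing over the pieces, we
obtain $\sum_{\pi}a_{\pi}\odot b_{\pi}=\sum_{j,S,\sigma}
Y(j,S,\sigma;\Phi_{j,S,\sigma})$, where
\begin{equation}\label{eq:triangular}
 \Phi_{j,S,\sigma}=\sum_{\substack{Z\subseteq S\\ |Z|<h}}
 F_{(j,Z,\sigma|_Z)}\otimes
 \bigotimes_{s\in S\setminus Z}\Delta_{c(j,Z,\sigma|_Z)_s,\,\sigma_s}.
\end{equation}

\emph{Choice of the maps.} For $Z=\emptyset$, let $F_{\pi}$ be the scalar $1$.
For $0<|S|<h$, the term $Z=S$ of~\eqref{eq:triangular} is $F_{(j,S,\sigma)}$. All
the other terms involve smaller sets and take their values in $J^{\otimes S}$.
By induction on $|S|$, define $F_{(j,S,\sigma)}$ as minus their sum, so that
$\Phi_{j,S,\sigma}=0$.

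The terms with $S=\emptyset$ now add up to $\sum_jM_j\otimes X_j=MX$. Those with
$0<|S|<h$ vanish, and those with $|S|\ge h$ lie in $W_{\nu,h}$.
\end{proof}

\section{Straight-line programs of linear length}\label{sec:slp}

\subsection{An erasure code}

The next lemma combines the recursive codes of~\cite{GDP,Sp} with the distance
amplification of~\cite{ABNNR}. We give the proof because we want a constant that
does not depend on the field.

\begin{lemma}\label{lem:code}
For every $0<\delta<1$ there is an integer $\lambda=\lambda(\delta)$ with the
following property. Over every field, and for all integers $K\ge\nu\ge1$, there
is a $K\times K'$ matrix $\mat G$, with columns labelled by elements of $[\nu]$,
such that:
\begin{enumerate}
\item $K\le K'\le\lambda K$, and $\mat G$ has a linear program with at most
$\lambda K$ operations;
\item for every $S\subseteq[\nu]$ with $|S|\ge\delta\nu$, the columns with label
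in $S$ have rank $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $K$ is a power of two: round it up, delete the extra rows, and
double $\lambda$. Put $\alpha=10^{-3}$.

\emph{A sparse matrix.} For $K\ge2$, form a $(K/2)\times K$ matrix $\mat H_K$ as
follows. Each column picks seven rows independently and uniformly, and each entry
counts the corresponding picks. For $1\le s\le\alpha K$, the probability that
some $s$ columns make all their picks within some $4s$ rows is at most
\[
 \binom Ks\binom{K/2}{4s}\Bigl(\frac{8s}{K}\Bigr)^{7s}
 \le\Bigl(512\,\mathrm e^5\,\frac{s^2}{K^2}\Bigr)^s\le10^{-s}.
\]
These probabilities sum to less than $1$, so we can fix a choice that avoids all
these events. Any $s\le\alpha K$ columns then reach more than $4s$ rows with $7s$
picks, so at least $s$ rows are picked exactly once. Over every field, therefore,
\[
 \wt(\mat H_Kv)\ge\wt(v)\qquad\text{whenever }\wt(v)\le\alpha K .
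\]

\emph{A good code.} Define $E_K:\K^K\to\K^{4K}$ by $E_1(v)=(v,v,v,v)$ and
\[
 E_K(v)=(v,\;w,\;\mat H_{2K}w),\qquad w=E_{K/2}(\mat H_Kv).
\]
The two sparse products take at most $21K$ additions, so $E_K$ takes at most
$42K$.

We claim that $\wt(E_Kv)\ge\alpha K$ for $v\ne0$. This is clear if $K=1$ or
$\wt(v)>\alpha K$. Otherwise $\mat H_Kv\ne0$, so $\wt(w)\ge\alpha K/2$ by
induction. Then either $\wt(w)>\alpha K$, or $\wt(\mat H_{2K}w)\ge\wt(w)$. The
claim follows in both cases.

\emph{The labels.} For each label in $[\nu]$, pick
$y=\lceil16K/(\alpha\delta\nu)\rceil$ of the $4K$ coordinates, independently and
uniformly. Fix a set $S$ of at least $\delta\nu$ labels and a set of at least
$\alpha K$ coordinates. The probability that all the picks of $S$ miss the latter
set is at most $(1-\alpha/4)^{\delta\nu y}\le\mathrm e^{-4K}$. There are at most
$2^{\nu+4K}\le2^{5K}<\mathrm e^{4K}$ such pairs of sets, so we can fix picks for
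which this never happens.

Let $\mat G^{\intercal}$ send $v$ to the $K'=\nu y$ picked coordinates of $E_Kv$.
Its rows with label in $S$ define an injective map. This proves the second item,
and also $K'\ge K$. Finally $K'\le(1+16/(\alpha\delta))K$, and by transposition
$\mat G$ takes at most $84K+K'$ operations.
\end{proof}

\subsection{A program for the error space}

\begin{proposition}\label{prop:error}
Let $0<\delta<1$ and $\lambda=\lambda(\delta)$. Suppose that $J$ is spanned by
$e\ge1$ vectors, with $\lambda e\le|\Gamma|/2$. Let $t$ be an integer with
$\delta\nu\le t\le\nu/2$, and put $U=\nu|\Gamma|^{\nu}$. Then there is a matrix
$\mat Q$, with $U$ rows and at most $2^{-t}U$ columns, such that:
\begin{enumerate}
\item the column space of $\mat Q$ contains every $\nu$-tuple of elements of
$W_{\nu,2t}$;
\item $\mat Q$ has a linear program with at most $2\lambda(2e+1)U$ operations.
\end{enumerate}
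\end{proposition}

\begin{proof}
Let $v_1,\dots,v_e$ span $J$. We first describe one step. Its parameters are
integers $K\ge\rho\ge h\ge\delta\rho$, with $\rho\ge1$. Take $\mat G$ from
Lemma~\ref{lem:code}, with $K$ rows and labels in $[\rho]$, and let $s(w)$ be the
label of column $w$.

The input of the step is a family of tensors $x_{w,i}\in V^{\otimes(\rho-1)}$,
for $w\in[K']$ and $i\in[e]$. The step computes
\[
 y_w=\sum_{i=1}^e v_i\otimes x_{w,i}\in V^{\otimes\rho},
\]
where the factor $v_i$ is inserted at position $s(w)$. It then returns the $K$
tensors $(\mat G\otimes\mathrm{id})\,y$. This takes at most
$\lambda(2e+1)K|\Gamma|^{\rho}$ operations. The input has
$K'e|\Gamma|^{\rho-1}\le\frac12K|\Gamma|^{\rho}$ scalar entries, at most half as
many as the output.

We claim that every $K$-tuple $f$ of elements of $W_{\rho,h}$ is the output for
some input with all $x_{w,i}\in W_{\rho-1,h-1}$. Write $f=\sum_{|S|=h}f_S$, with
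$f_S\in\K^K\otimes J_S$. The columns of $\mat G$ with label in $S$ have rank $K$.
Hence $f_S=(\mat G\otimes\mathrm{id})\,y_S$ for some
$y_S\in\K^{K'}\otimes J_S$ whose component $w$ vanishes unless $s(w)\in S$. Put
$y=\sum_Sy_S$. Then $f=(\mat G\otimes\mathrm{id})\,y$, and
\[
 y_w\in\sum_{\substack{|S|=h\\ s(w)\in S}}J_S=J\otimes W_{\rho-1,h-1},
\]
with the factor $J$ at position $s(w)$. This proves the claim.

Start from $(K,\rho,h)=(\nu,\nu,2t)$, and replace $(K,\rho,h)$ by
$(K'e,\rho-1,h-1)$ a total of $t$ times. The conditions persist, because $K$ does
not decrease and $h\ge t\ge\delta\nu$. Let $\mat Q$ be the composition of the $t$
steps. The claim gives the first item. The sizes at least halve from one step to
the next, which gives the bounds on the columns and on the operations.
\end{proof}

\subsection{An almost linear program for square matrices}

The following fact is due to Lotti and Romani~\cite{LR}. It also follows from
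Lemma~\ref{lem:leibniz}.

\begin{lemma}\label{lem:square}
For every $\eta>0$ there are constants $C_0$, $\kappa_0$ and $g_0$ with the
following property. If $|\K|>g_0$, $D\ge2$ and $p\ge D^{\kappa_0}$, then the
product of a $D\times D$ matrix by a $D\times p$ matrix has a bilinear program
with at most $C_0D^{1+\eta}p$ operations.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:leibniz} with $\ell=\mu=\lceil4^{1/\eta}\rceil$ and
$g_0=\ell^2$. This gives an $\alg{\ell}{\ell}{q}{4\ell q}$ algorithm. Since
$4\ell q>\max(\ell^2,\ell q)$, the usual recursion multiplies an
$\ell^k\times\ell^k$ matrix by an $\ell^k\times q^k$ matrix with
$O((4\ell q)^k)$ operations. The implied constant depends only on $\ell$.

Take $k=\lceil\log_{\ell}D\rceil$. Then $(4\ell)^k\le(\ell D)^{1+\eta}$, and
$q^k\le D^{\kappa_0}$ for a suitable $\kappa_0$. Pad with zeros and split the
columns into at most $2p/q^k$ groups of size $q^k$.
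\end{proof}

\section{Alternative bases for tall matrices}\label{sec:alt}

\subsection{A residuum of linear cost}

Fix $0<\beta<1$. We choose, in this order,
\[
 \delta=\frac{1-\beta}{40},\qquad\lambda=\lambda(\delta),\qquad
 \mu=\bigl\lceil(24\lambda)^{2/(1-\beta)}\bigr\rceil,\qquad\ell=6\lambda\mu .
\]
Let $g$, $q$ and $\Gamma$ be as in Section~\ref{sec:identity}, and put
\[
 e=3\mu q,\qquad C_1=2\lambda(2e+1),\qquad
 \gamma=\frac{\delta}{\log_2(2|\Gamma|)} .
\]
All these numbers depend only on $\beta$. Note that $\ell\le\mu^2$ and
$\lambda e=|\Gamma|/2$.

\begin{proposition}\label{prop:alt}
Suppose that $|\K|>g$. Let $\nu\ge1/\delta$ be an integer, and put
$N=\ell^{\nu}$, $p_0=\nu q^{\nu}$ and $U=Np_0$. Let $m\le N^{\beta}$. Viewing $X$
and $MX$ as vectors, there is an identity
\begin{equation}\label{eq:alt}
 MX=\bar a(M)\odot(\mat Q\,\mat E_1X)+\mat Q\,\mat E_2(M)X
 \qquad(M\in\K^{N\times m},\ X\in\K^{m\times p_0})
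\end{equation}
with the following properties:
\begin{enumerate}
\item $\mat Q$ and $\mat E_1$ are constant matrices, and the entries of the
vector $\bar a(M)$ and of the matrix $\mat E_2(M)$ are linear forms in $M$;
\item $\mat Q$ has a linear program with at most $C_1U$ operations;
\item $\mat E_1$ and $\mat E_2(M)$ have at most $U^{1-\gamma}$ rows and at most
$U^{1-\gamma}$ columns.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $t=\lceil\delta\nu\rceil$ and $h=2t$. Then
$h\le4\delta\nu=(1-\beta)\nu/10$, and
\[
 \frac{\mu^{\nu-3h}}{4^{\nu}\ell^h}\ge\frac{\mu^{\nu-5h}}{4^{\nu}}
 \ge\Bigl(\frac{\mu^{(1+\beta)/2}}{4}\Bigr)^{\nu}
 \ge(6\lambda\mu^{\beta})^{\nu}\ge N^{\beta}\ge m .
\]
So Proposition~\ref{prop:identity} provides maps $a$ and $b$. Since
$U=\nu|\Gamma|^{\nu}$, Proposition~\ref{prop:error} provides a matrix $\mat Q$
satisfying the second item.

Split $X$ into $\nu$ blocks of $q^{\nu}$ columns. Let $\bar b(X)$ be the tuple of
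their images under $b$, and let $\bar a(M)$ consist of $\nu$ copies of $a(M)$.
Both $\bar b(X)$ and $MX-\bar a(M)\odot\bar b(X)$ are $\nu$-tuples of elements of
$W_{\nu,h}$. They therefore lie in the column space of $\mat Q$. Let $\mat Q^{+}$
be a linear right inverse of $\mat Q$ on that space, and define
\[
 \mat E_1X=\mat Q^{+}\,\bar b(X),\qquad
 \mat E_2(M)X=\mat Q^{+}\bigl(MX-\bar a(M)\odot\bar b(X)\bigr).
\]
The last expression is bilinear in $M$ and $X$. This proves~\eqref{eq:alt} and
the first item.

The two matrices have at most $2^{-\delta\nu}U$ rows. They have
$mp_0\le\ell^{-(1-\beta)\nu}U\le2^{-\delta\nu}U$ columns. Finally
$U\le(2|\Gamma|)^{\nu}$, so $2^{-\delta\nu}\le U^{-\gamma}$.
\end{proof}

For a fixed $M$, equation~\eqref{eq:alt} is an alternative basis for $p_0$ copies
of $M$:
\[
 M\otimes\mat I_{p_0}=
 \begin{bmatrix}\operatorname{diag}(\bar a(M))\,\mat Q&\mat Q\end{bmatrix}
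 \cdot\begin{bmatrix}\mat E_1\\ \mat E_2(M)\end{bmatrix}.
\]
Its residuum takes at most $(2C_1+2)U$ operations, and its inner dimension is at
most $2U^{1-\gamma}$.

\subsection{The cost of the encoder}

\begin{proof}[Proof of Theorem~\ref{thm:rect}]
Take $C_0$, $\kappa_0$ and $g_0$ from Lemma~\ref{lem:square} with $\eta=\gamma$.
We may assume that $|\K|>\max(g,g_0)$. Otherwise we work in an extension whose
degree is bounded in terms of $\beta$. Writing its elements in a basis over $\K$
multiplies the cost by a bounded factor and keeps the program bilinear.

We may also assume that $N=\ell^{\nu}$ with $\nu\ge1/\delta$. Indeed, padding
with zero rows multiplies $N$ by at most $\ell^{\lceil1/\delta\rceil}$. Since
$N\ge2$, this only changes $C$ and $\kappa$.

Apply Proposition~\ref{prop:alt}, and put $D=\lfloor U^{1-\gamma}\rfloor$. We have
$N^2\le U\le N^{\log_{\ell}(2|\Gamma|)}$. Choose $\kappa$, depending only on
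$\beta$, so that $N^{\kappa}\ge U^{\kappa_0+3}$. Split the $p\ge N^{\kappa}$
columns of the second matrix into $s=\lceil p/p_0\rceil$ blocks, padding the last
one. Then $s\ge U^{\kappa_0+2}$ and $Us\le2Np$. We evaluate~\eqref{eq:alt} on all
the blocks as follows.
\begin{itemize}
\item Compute $\bar a(M)$ and $\mat E_2(M)$ once. These are at most $2U^2$ linear
forms in at most $U$ variables, so they take at most $4U^3\le4Us$ operations.
\item Apply $\mat E_1$ and $\mat E_2(M)$ to the $s$ blocks, each viewed as one
column. By Lemma~\ref{lem:square} this takes at most
$2C_0D^{1+\gamma}s\le2C_0Us$ operations.
\item For each block, apply $\mat Q$ twice, multiply by $\bar a(M)$ and add. This
takes at most $(2C_1+2)Us$ operations.
\end{itemize}
The program is bilinear, and it has at most $4(C_0+C_1+3)Np$ operations.
\end{proof}

\subsection{The complete recursion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
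Put $\beta=2/(2+\varepsilon)$ and $m=n_0^2$, so that $m\le r^{\beta}$. Let $C'$
and $\kappa$ be the constants of Theorem~\ref{thm:rect}, and put $k_0=\kappa+1$.

Let $\mat X$ be any $r\times m$ matrix, and let $k\ge k_0$. Apply
$\mat X^{\otimes k}$ one factor at a time. Stage $i$, for $1\le i\le k$, applies
$\mat X$ to $p_i=r^{i-1}m^{k-i}$ vectors. Theorem~\ref{thm:rect}, with its first
input fixed to $\mat X$, gives a linear program for this stage with at most
$C'r\max(p_i,r^{\kappa})$ operations.

We have $p_i<r^{\kappa}$ only if $i\le\kappa$. Also
$m/r\le r^{\beta-1}\le2^{\beta-1}$. The total is therefore at most
\[
 C'\sum_{i=1}^kr^im^{k-i}+C'\kappa\,r^{\kappa+1}\le C''r^k,
 \qquad C''=C'\Bigl(\frac1{1-2^{\beta-1}}+\kappa\Bigr).
\]
Apply this to $\mat L$, $\mat R$ and $\mat P^{\intercal}$. By transposition,
$\mat P^{\otimes k}$ takes at most $(2C''+1)r^k$ operations. With the $r^k$
products, formula~\eqref{eq:lrp} takes at most $(4C''+2)r^k$ operations.
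\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
Every $\alg{n_0}{n_0}{n_0}{r}$ algorithm satisfies $r\ge n_0^{\omega}$. The first
item is thus Theorem~\ref{thm:main} with $\varepsilon=\omega-2$.

For the second item, apply Theorem~\ref{thm:rect} with $\beta=2/(2+\varepsilon)$
to $\mat L$, $\mat R$ and $\mat P^{\intercal}$, and transpose the last program.

For the third item, suppose that $R(n)\le n^{\tau}f(n)$ for all $n\ge2$, with
$f\ge1$ non-decreasing. Take $C$ and an integer $k_0$ from Theorem~\ref{thm:main}
with $\varepsilon=\tau-2$. Given $n\ge2$, put $n_0=\lceil n^{1/k_0}\rceil$ and
$r=\lceil n_0^{\tau}f(n_0)\rceil$. Adding zero products if necessary, we have an
$\alg{n_0}{n_0}{n_0}{r}$ algorithm. Its $k_0$-level recursion multiplies
$n\times n$ matrices with at most
\[
 Cr^{k_0}\le C\,2^{(\tau+1)k_0}\,n^{\tau}f(n)^{k_0}
\]
operations. Take $f$ constant or polylogarithmic. Conversely, the rank is at most
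twice the number of products in any division-free program~\cite{Str}.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:main} uses only the shapes of $\mat L$, $\mat R$
and $\mat P$. It applies to every bilinear algorithm with $r\ge2$ products whose
two input spaces and output space have dimension at most $r^{\beta}$. The
constants then depend only on $\beta<1$.
\end{remark}

\begin{remark}
If Theorem~\ref{thm:rect} held for $\beta=1$, then the Kronecker powers of any
fixed square matrix would have linear programs of linear length: group the
factors into $\kappa+1$ equal parts. Tomar~\cite[Theorem~E]{Tom} proves a lower
bound $\Omega(N\sqrt{\log N})$ for such powers of order $N$, when the matrix is
invertible and not monomial. His proof assumes a statement from a recent
preprint, his Hypothesis~F. Under that hypothesis the range $\beta<1$ cannot be
enlarged.
\end{remark}

\section{Conclusion}

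Over any field, the recursion of any square algorithm with exponent at least
$2+\varepsilon$ can be executed with $C(\varepsilon)$ operations per product, as
soon as it has $k_0(\varepsilon)$ levels. Rectangular alternative bases achieve
this without using any special structure of the algorithm, provided that they act
on many copies at once.

These are existence statements about straight-line programs. The constants are
far too large for practice, and we make no claim about numerical accuracy. In
particular, they do not improve the value $17/3$ of~\cite{DPSST} for the
$\alg{4}{4}{4}{48}$ algorithm.

The smallest admissible $C(\varepsilon)$ remains unknown, as does the smallest
$\kappa$ for a given $\beta$. We also do not know whether a single $n\times n$
product can always be computed with $O(R(n))$ operations.

\end{document}
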